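# Exact regret for predicting continuous outcomes in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner combines the predictions of $N$ experts on-line and is judged by its regret, the amount by which its total loss exceeds that of the best expert. Kivinen and Warmuth gave a sufficient condition under which Vovk's bounds for binary outcomes remain valid for outcomes in an interval. We replace it by an exact criterion and remove the restriction to one dimension. For every continuous quasiconvex loss, the minimax regret of a learner that predicts in the convex hull of the experts' predictions is determined by the subproblems with two outcomes and a segment of predictions. For a wide class of distance losses we then find the minimax regret over all learners, for every $N$ and every bounded outcome set in a Hilbert space or, more generally, a Hadamard space. For the $p$th power of the distance, $1<p\le2$, on a set of diameter $R$, it is exactly $\frac{p}{p-1}(R/2)^p\ln N$. For the square loss we also show that in infinite dimension, not knowing the outcome set doubles the leading constant.

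## 1 Introduction

In prediction with expert advice, a learner repeatedly sees the predictions of $N$ experts, makes its own prediction, and then observes an outcome. A loss function scores all the predictions against the outcome. No statistical assumption is made, and the learner tries to keep its regret small on every sequence of trials. For many losses, Vovk's exponential weighting method [2] keeps the regret below $c\ln N$ however long the sequence is. Our subject is the best coefficient $c$ when the outcomes are continuous.

For binary outcomes, Haussler, Kivinen and Warmuth [3] expressed the best coefficient through the first two derivatives of the loss. Kivinen and Warmuth [1] showed that binary bounds carry over to outcomes in $[0,1]$ if the loss satisfies a certain differential inequality. This covers the square and relative entropy losses, and they treated the absolute loss by a separate method, the Vee Algorithm. Their inequality is only sufficient. For example, it gives no regret bound for $|y-\hat y|^p$ when $p>1$ and $p\ne2$.

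Vovk [4] proved that his method has optimal constants in great generality, but that theorem does not evaluate them. They have been evaluated for the Brier loss [5] and for smooth proper losses with finitely many outcomes [6]. Upper bounds are also known for integrals of scalar losses [7]. For general distance losses, the available bounds come from predicting with a weighted average [8]. In this way Paris [9] obtained the coefficient $2R^2$ for the square loss in a nonpositively curved space of diameter $R$.

We first prove a reduction that applies to every continuous quasiconvex loss, with any outcome set and in any dimension (Theorem 6). For learners that stay in the convex hull of the experts' predictions, the best coefficient is the supremum of the binary coefficients over all pairs of outcomes and all segments of predictions. For scalar predictions the restriction on the learner can be dropped.

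Our main result (Theorem 10 and Corollary 11) concerns losses $\varphi(d(y,\hat y))$ in Hadamard spaces, which include Hilbert spaces, hyperbolic spaces and trees. The class of functions $\varphi$ contains the powers $s^p$ with $1<p\le 2$ and the pseudo-Huber, log-cosh and Cauchy losses. For these, on every outcome set of diameter $R$ and for every $N\geq 2$, the minimax regret over all learners is

$$\frac{\varphi'(R/2)^2}{\varphi''(R/2)}\,\ln N$$

if $\varphi''(R/2)>0$, and is infinite otherwise. The weighted average analysis gives this expression with $R$ in place of $R/2$. We therefore gain a factor $2^p$ for powers, including a factor 4 over [9], and a factor exponential in $R$ for log-cosh. For the Cauchy loss $\ln(1+s^2)$ we get bounded regret exactly when $R<2$, although the loss is not convex when $R>1$.

The square loss bound of [1] needs the range of the outcomes in advance. Adaptive algorithms are known [10, 11]. In particular, [10] proves regret at most $4(2\ln N+1)$ times the largest single loss of any expert. We measure scale by the outcomes alone and obtain the sharp leading constant (Theorem 14). In an infinite-dimensional Hilbert space, the minimax regret on an unknown set of diameter $R$ containing a given point lies between $R^2\ln N$ and $R^2(\ln N+96)$. On a known set it is $\frac12R^2\ln N$. For the absolute loss we recover the bound of [1] but do not improve it.

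## 2 Basic notions

Predictions belong to a convex subset $C$ of a real vector space or of a Hadamard space, and $[x_0,x_1]$ denotes the segment between two of them. Outcomes belong to a set $Y$, and the loss is a function $L\colon Y\times C\to[0,\infty)$. At trial $t$ the experts predict $x_{t,1},\dots,x_{t,N}$, the learner predicts $\hat y_t$, and the outcome $y_t$ is revealed. We write

$$\mathrm{Loss}_i(\ell)=\sum_{t=1}^{\ell}L(y_t,x_{t,i}),\qquad \mathrm{Reg}_i=\sum_{t=1}^{\ell}L(y_t,\hat y_t)-\mathrm{Loss}_i(\ell).$$

Learners are deterministic. A learner is *interpolating* if $\hat y_t$ always lies in the convex hull of $x_{t,1},\dots,x_{t,N}$.

We call $c\in(0,\infty]$ the *optimal coefficient* for a class of learners if the following holds for all $N\ge2$ and all real $b_1,\dots,b_N$: some learner in the class guarantees $\mathrm{Reg}_i\le b_i$, for all $i$ and on all finite sequences, if and only if $\sum_i e^{-b_i/c}\le1$. In particular, the minimax regret is then exactly $c\ln N$.

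A *Hadamard space* is a complete geodesic metric space $(M,d)$ in which every unit speed geodesic $\gamma\colon[0,\delta]\to M$ from $x_0$ to $x_1$ satisfies

$$d(y,\gamma(\tau))^2\le\Bigl(1-\frac\tau\delta\Bigr)d(y,x_0)^2+\frac\tau\delta\, d(y,x_1)^2-\tau(\delta-\tau)\tag{2.1}$$

for all $y\in M$. We use three standard facts about these spaces [12, 13].

- **(H1)** Any four points satisfy $d(y,x_0)^2-d(y,x_1)^2-d(y',x_0)^2+d(y',x_1)^2\le2\,d(y,y')\,d(x_0,x_1)$.
- **(H2)** Let $\Phi$ be a maximum or a convex combination of finitely many functions of the form $d(y,\cdot)^2+\text{constant}$. Then $\Phi$ has a unique minimizer $m$, and $\Phi(x)\ge\Phi(m)+d(x,m)^2$ for all $x$.
- **(H3)** A family of closed balls has a common point if every finite subfamily has one.

For points $x_0,x_1$ at distance $\delta>0$, define the *coordinate* of $y$ along $[x_0,x_1]$ by

$$a(y)=\frac{d(y,x_0)^2+\delta^2-d(y,x_1)^2}{2\delta}.\tag{2.2}$$

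By (H1), $|a(y)-a(y')|\le d(y,y')$. Since $a(x_0)=0$, also $|a(y)|\le d(y,x_0)$.

## 3 Framework for analysis

Given constants $c,\eta>0$, predictions $x_1,\dots,x_N$ and a probability vector $\mathbf v$, let

$$\Delta(y)=-c\ln\sum_{i=1}^N v_ie^{-\eta L(y,x_i)}.\tag{3.1}$$

The loss is $(c,\eta)$-*realizable* on $Y$ if there is always a prediction $\hat y$ with $L(y,\hat y)\le\Delta(y)$ for all $y\in Y$. Upper bounds follow from Vovk's theorem [2], in the form given in [1].

**Theorem 1.** *Let the initial weights $w_{1,i}>0$ sum to 1, and let $w_{t+1,i}=w_{t,i}e^{-\eta L(y_t,x_{t,i})}$. Suppose that $L(y_t,\hat y_t)\le\Delta(y_t)$ at each trial, where $\Delta$ is formed from the current predictions and normalized weights. Then for all $i$,*

$$\sum_{t=1}^\ell L(y_t,\hat y_t)\le c\ln\frac1{w_{1,i}}+c\eta\,\mathrm{Loss}_i(\ell).$$

Regret bounds correspond to $\eta=1/c$. For two experts with weights $1-v$ and $v$, the requirement on a prediction $x$ is then

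$$e^{-L(y,x)/c}\ge(1-v)e^{-L(y,x_0)/c}+v\,e^{-L(y,x_1)/c}.\tag{3.2}$$

All our lower bounds come from a failure of (3.2) on two outcomes. Optimality of Vovk's method for a fixed number of experts goes back to Watkins (see [14], and also [15]). We prove the version we need.

**Lemma 2.** *Let $K\subseteq C$ be a segment on which $L(y,\cdot)$ and $L(y',\cdot)$ are continuous. Suppose that for some $x_0,x_1\in K$ and $v\in[0,1]$, no $x\in K$ satisfies (3.2) for both $y$ and $y'$. Let $N\ge2$ and $\sum_ie^{-b_i/c}>1$. Then for every learner that predicts in $K$, some finite sequence with expert predictions in $K$ and outcomes in $\{y,y'\}$ gives $\mathrm{Reg}_i>b_i$ for some $i$.*

**Proof.** Put $\psi(x)=(e^{-L(y,x)/c},e^{-L(y',x)/c})$. Say that $x\in K$ *covers* a point of the plane if $\psi(x)$ is at least as large in both coordinates. The set of $v\in[0,1]$ for which $(1-v)\psi(x_0)+v\psi(x_1)$ is covered is closed and contains 0 and 1. Let $(v_0,v_1)$ be a component of its complement, and let $\bar x_0,\bar x_1\in K$ cover the points that correspond to $v_0,v_1$. Then $(1-v)\psi(\bar x_0)+v\psi(\bar x_1)$ is uncovered for every $0<v<1$. Hence the continuous function

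$$\Gamma(v)=\min_{x\in K}\max_{j=1,2}\frac{(1-v)\psi_j(\bar x_0)+v\psi_j(\bar x_1)}{\psi_j(x)}$$

exceeds 1 on $(0,1)$.

Let $u_i=e^{(\mathrm{Reg}_i-b_i)/c}$ and $U=\sum_iu_i$. The initial value $U_0$ of $U$ exceeds 1. While all $u_i\le1$, let an expert with the largest $u_i$ predict $\bar x_1$ and let the others predict $\bar x_0$. Whatever the learner predicts, one of the two outcomes multiplies $U$ by at least $\Gamma(\max_iu_i/U)$. Choose that outcome.

By induction $U\ge U_0$, so the argument of $\Gamma$ stays in $[1/N,1/U_0]$, where $\Gamma$ is bounded away from 1. Thus $U$ grows geometrically. As $U\le N$ while all $u_i\le1$, some $u_i$ eventually exceeds 1. □

Call a continuous function $f$ on a compact interval *regular* if its minimizers form an interval $J_f$ and, at interior points outside $J_f$, it is twice continuously differentiable, with $f'<0$ to the left of $J_f$ and $f'>0$ to the right. The next lemma is the curvature criterion of [3] in a symmetric form.

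**Lemma 3.** *Let $f$ and $g$ be the restrictions of $L(y,\cdot)$ and $L(y',\cdot)$ to $[x_0,x_1]$, and assume they are regular. Consider the inequality*

$$|f'|+|g'|\le c\left(\frac{f''}{|f'|}+\frac{g''}{|g'|}\right)\tag{3.3}$$

*at the points strictly between $J_f$ and $J_g$.*

*(a) If it holds at all these points, then for every $v$ some $x\in[x_0,x_1]$ satisfies (3.2) for both outcomes.*

*(b) If it fails at one of them, then the conclusion of (a) fails for some subsegment.*

**Proof.** If $J_f$ and $J_g$ intersect, a common minimizer satisfies (3.2). Otherwise assume that $J_f$ lies to the left of $J_g$. On the gap between them, $f'>0>g'$. There $X=e^{-f/c}$ is strictly decreasing, and $Z=e^{-g/c}$ is a decreasing function of $X$ with slope $-\sigma$, where $\sigma=e^{(f-g)/c}|g'|/|f'|$. Differentiation along the segment gives

$$(\ln\sigma)'=\frac{|f'|+|g'|}{c}-\frac{f''}{|f'|}-\frac{g''}{|g'|}.$$

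In case (a), $\sigma$ is therefore nondecreasing in $X$, so $Z$ is concave in $X$. Moving $x_0$ and $x_1$ to the nearer ends of the gap increases neither loss. Every point on the chord between these ends lies on or below the curve, which proves (a).

In case (b), $Z$ is strictly convex and decreasing in $X$ on a short subsegment. No point of that arc is at least as large in both coordinates as the midpoint of its chord. □

## 4 Generic merging algorithm

In this section $L(y,\cdot)$ is assumed to be continuous and *quasiconvex* on each segment, meaning that its sublevel sets are intervals. We say that the *pair condition* holds at $c$ if for all $y,y'\in Y$, $x_0,x_1\in C$ and $v\in[0,1]$, some $x\in[x_0,x_1]$ satisfies (3.2) for both $y$ and $y'$. Let $c_L$ be the infimum of these $c$, with $c_L=\infty$ if there are none. By compactness of segments, the infimum is attained when $0<c_L<\infty$.

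We pass from two outcomes to all outcomes by Helly's theorem on the line. The same idea underlies the Vee Algorithm of [1].

**Lemma 4.** *Let $K$ be a segment and $\Delta$ a real function on $Y$. If the inequalities $L(y,x)\le\Delta(y)$ have a common solution $x\in K$ for every two outcomes, then they have one for all outcomes.*

**Proof.** The solutions for $y$ form a compact interval $[l(y),u(y)]$. We have $l(y)\le u(y')$ for all $y,y'$, so $\sup_y l(y)$ lies in every interval. □

The predictions of $N$ experts need not lie on one segment. We therefore combine them two at a time, in the manner of Sturm's inductive mean [12].

**Algorithm 5. (The Merging Algorithm)**

**Parameters:** a coefficient $c>0$ at which the pair condition holds.

**Initialization:** Choose positive weights $w_{1,i}$ with sum 1.

**Prediction:** At trial $t$, set $m_1=x_{t,1}$. For $i=2,\dots,N$, let $\lambda_i=w_{t,i}/(w_{t,1}+\dots+w_{t,i})$ and choose $m_i\in[m_{i-1},x_{t,i}]$ such that

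$$e^{-L(y,m_i)/c}\ge(1-\lambda_i)e^{-L(y,m_{i-1})/c}+\lambda_ie^{-L(y,x_{t,i})/c}\quad\text{for all }y\in Y.\tag{4.1}$$

Predict $\hat y_t=m_N$.

**Update:** Set $w_{t+1,i}=w_{t,i}e^{-L(y_t,x_{t,i})/c}$.

**Theorem 6.** *The Merging Algorithm is well defined and satisfies $\mathrm{Reg}_i\le c\ln(1/w_{1,i})$. If $c_L>0$, then the following hold.*

*(a) The optimal coefficient for interpolating learners is $c_L$.*

*(b) If $C$ is a compact interval, the optimal coefficient for all learners is $c_L$.*

*(c) If all restrictions of the functions $L(y,\cdot)$ to segments are regular, then $c_L$ is the least $c>0$ for which (3.3) holds for all pairs of outcomes and all segments, or $\infty$ if there is none.*

**Proof.** The pair condition and Lemma 4 provide each $m_i$. Induction on (4.1) gives

$$e^{-L(y,m_i)/c}\ge\frac{\sum_{j\le i}w_{t,j}e^{-L(y,x_{t,j})/c}}{\sum_{j\le i}w_{t,j}}.$$

For $i=N$ this is the hypothesis of Theorem 1 with $\eta=1/c$, which proves the bound.

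If $\sum_ie^{-b_i/c_L}\le1$, take $c=c_L$ and $w_{1,i}$ proportional to $e^{-b_i/c_L}$. The algorithm is interpolating and guarantees $\mathrm{Reg}_i\le b_i$. If the sum exceeds 1, then $\sum_ie^{-b_i/c}>1$ for some $0<c<c_L$. At this $c$ the pair condition fails for some $y,y',x_0,x_1,v$. Lemma 2 with $K=[x_0,x_1]$ now proves (a).

For (b), consider the two intervals of points of $C$ that satisfy (3.2) for $y$ and for $y'$. Each meets $[x_0,x_1]$, since it contains the endpoint with the smaller loss. If the two intervals met each other, all three would have a common point, contrary to the failure of the pair condition. So Lemma 2 applies with $K=C$.

Part (c) follows from Lemma 3. □

**Example 7.** Let $C=Y=[0,1]$. Here Lemma 4 applies directly to (3.1), so for every $(c,\eta)$ the loss is realizable on $Y$ if and only if it is realizable on every pair of outcomes.

Consider $L(y,x)=\alpha(y-x)_+^p+\beta(x-y)_+^p$ with $\alpha,\beta,p>0$. For outcomes $y<y'$, clipping the experts to $[y,y']$ can only lower $\Delta$ at these outcomes. Rescaling then gives the binary problem with loss $\lambda L$, where $\lambda=(y'-y)^p\le1$. Since $(\sum_iv_iz_i)^\lambda\ge\sum_iv_iz_i^\lambda$, realizability of $L$ implies that of $\lambda L$. Thus every pair $(c,\eta)$ that is realizable for binary outcomes is realizable on $[0,1]$.

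The case $\alpha=\beta=p=1$ gives the bound of the Vee Algorithm. For $|y-x|^p$ with $p>1$ and $\eta=1/c$, the test of [1] asks that $G(y)=(|y-x|^p-|y-x'|^p)/c$ satisfy $G''+(G')^2\ge0$. If $p<2$ this fails for $y$ near $x'\ne x$. If $p>2$ it fails at $y=x$ when $x'\neq x$ is close to $x$. □

**Example 8.** Continuous outcomes can be much harder than binary ones, even for a smooth, strictly convex loss. On $[0,1]$, let $L(y,x)=\varphi(|y-x|)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=(s-\frac14)^2$. For the outcomes 0 and 1, the bracket in (3.3) is positive and continuous on $(0,1)$ and tends to infinity at both ends. The binary coefficient is therefore finite. For the outcomes 0 and $\frac12$ the bracket vanishes at $\frac14$, so no learner has bounded regret on $Y=[0,1]$. □

## 5 Outcomes in any dimension

Let $C=M$ be a Hadamard space, and let $Y\subseteq M$ have diameter $R\in(0,\infty)$. The experts may predict anywhere in $M$. We consider losses

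$$L(y,x)=\varphi(d(y,x)),\qquad\varphi(s)=F(s^2).$$

Call $F$ *admissible* if it is continuous on $[0,\infty)$ with $F(0)=0$, it is twice continuously differentiable on $(0,\infty)$, and $F'$ is positive, nonincreasing and log-convex. The function $\varphi$ need not be convex. The loss is nevertheless quasiconvex, because balls are convex.

Let $c_\varphi(R)$ be the least $c>0$ such that

$$\varphi'(s)+\varphi'(s')\le c\left(\frac{\varphi''(s)}{\varphi'(s)}+\frac{\varphi''(s')}{\varphi'(s')}\right)\quad\text{for all }s,s'>0\text{ with }s+s'\le R,\tag{5.1}$$

and let $c_\varphi(R)=\infty$ if there is none. By Theorem 6, this is the optimal coefficient on an interval of length $R$.

In higher dimension an outcome may lie away from the line through the two predictions being merged. The next lemma shows that this can only help the learner. Its proof is Pratt's comparison argument for decreasing risk aversion [16].

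**Lemma 9.** *Let $F$ be admissible, $c>0$ and $k(z)=e^{-F(z)/c}$. If $z,z_0,z_1\ge0$ and $v\in[0,1]$ satisfy $k(z)\ge(1-v)k(z_0)+vk(z_1)$, then for every $h\ge0$,*

$$k(z+h)\ge(1-v)k(z_0+h)+vk(z_1+h).$$

**Proof.** Since $k$ is continuous and strictly decreasing, $H(k(z))=k(z+h)$ defines a continuous increasing function $H$ on the range of $k$. For $z>0$ we have $H'(k(z))=k'(z+h)/k'(z)$. The function $\ln(-k')=\ln F'-F/c-\ln c$ is convex, so this ratio is nondecreasing in $z$. Hence $H$ is concave. Apply $H$ to the assumed inequality and use concavity. □

**Theorem 10.** *Let $F$ be admissible. If $c_\varphi(R)<\infty$, then the Merging Algorithm can be run with $c=c_\varphi(R)$, and it guarantees*

$$\mathrm{Reg}_i\le c_\varphi(R)\ln\frac1{w_{1,i}}.$$

*If $Y$ is connected, then $c_\varphi(R)$, finite or not, is the optimal coefficient for all learners.*

**Proof.** Let $c=c_\varphi(R)<\infty$. We must merge two points $x_0,x_1$ with weights $1-v,v$, and may assume $\delta=d(x_0,x_1)>0$. Let $\gamma$ be the unit speed geodesic between them, let $a$ be the coordinate (2.2), and put $h(y)=d(y,x_0)^2-a(y)^2\ge0$. Then (2.1) becomes

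$$d(y,\gamma(\tau))^2\le(\tau-a(y))^2+h(y),\tag{5.2}$$

with equality at $\tau=0$ and $\tau=\delta$. Since $a$ is 1-Lipschitz, $a(Y)$ lies in an interval $I$ of length $R$.

Consider the scalar problem with predictions $\tau\in[0,\delta]$, outcomes $a\in I$ and loss $\varphi(|\tau-a|)$. These losses are regular. A point $\tau$ strictly between the minimizers for two outcomes lies strictly between the outcomes themselves. Its distances $s,s'$ to them thus satisfy $s+s'\le R$, and (5.1) gives (3.3). By Lemmas 3 and 4, some $\tau\in[0,\delta]$ satisfies

$$k((\tau-a)^2)\ge(1-v)k(a^2)+v\,k((\delta-a)^2)\quad\text{for all }a\in I.\tag{5.3}$$

For $y\in Y$, take $a=a(y)$ and apply Lemma 9 with $h=h(y)$. By (5.2), and because $k$ is decreasing,

$$k\bigl(d(y,\gamma(\tau))^2\bigr)\ge(1-v)\,k\bigl(d(y,x_0)^2\bigr)+v\,k\bigl(d(y,x_1)^2\bigr).$$

Thus $\gamma(\tau)$ satisfies (3.2) for all $y\in Y$, and Theorem 6 gives the upper bound.

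For the lower bound, suppose $\sum_ie^{-b_i/c_\varphi(R)}>1$, and choose $0<c<c_\varphi(R)$ with $\sum_ie^{-b_i/c}>1$. Then (5.1) fails for some $s,s'$, and by continuity we may take $D=s+s'<R$. As $Y$ is connected, it contains points $y,y'$ at distance $D$.

Use only these two outcomes. Replace any prediction $x$ of the learner by the point of $[y,y']$ at distance $\min\{d(y,x),D\}$ from $y$. By the triangle inequality, this increases neither loss. We are left with the scalar problem on $[0,D]$ with losses $\varphi(\tau)$ and $\varphi(D-\tau)$, for which (3.3) fails at $\tau=s$. Its optimal coefficient exceeds $c$ by Theorem 6(b, c), so the bounds $b_i$ cannot be guaranteed. □

The proof reduces a prediction to $N-1$ scalar problems (5.3), whatever the dimension. Each needs only an interval of length $R$ containing $a(Y)$. For the square loss it is enough to check (5.3) at the two ends of this interval, since the ratio of its right side to its left side is convex in $a$.

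For the usual losses, (5.1) can be solved and connectedness is not needed.

**Corollary 11.** *Let $F$ be admissible, and suppose that $s\varphi'(s)$ and $-s\varphi''(s)/\varphi'(s)$ are nondecreasing concave functions of $s^2$. Then for every $Y$ of diameter $R$, the optimal coefficient for all learners is $\varphi'(R/2)^2/\varphi''(R/2)$ if $\varphi''(R/2)>0$, and $\infty$ otherwise. In particular, with $\rho=R/2$, it has the following values.*

| Loss | $\varphi(s)$ | Optimal coefficient |
|---|---|---|
| Power, $1<p\le2$ | $s^p$ | $\frac{p}{p-1}\rho^p$ |
| Pseudo-Huber | $\sqrt{1+s^2}-1$ | $\rho^2\sqrt{1+\rho^2}$ |
| Log-cosh | $\ln\cosh s$ | $\sinh^2\rho$ |
| Cauchy | $\ln(1+s^2)$ | $2\rho^2/(1-\rho^2)$ if $\rho<1$, otherwise $\infty$ |

**Proof.** Define $A(s^2)=s\varphi'(s)-c\,s\varphi''(s)/\varphi'(s)$. This function is nondecreasing and concave. The inequality in (5.1) says that $s'A(s^2)+sA(s'^2)\le0$. By Jensen's inequality,

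$$\frac{s'A(s^2)+sA(s'^2)}{s+s'}\le A(ss')\le A(\rho^2),$$

with equality at $s=s'=\rho$. So (5.1) is equivalent to $\varphi'(\rho)^2\le c\,\varphi''(\rho)$. If this fails, then (5.1) also fails at $s=s'=D/2$ for all $D\le R$ close enough to $R$. Any set of diameter $R$ contains two points at such a distance, which is all that the lower bound of Theorem 10 uses.

It remains to check the hypotheses for the four losses. Write $z=s^2$ and $\alpha_j=(j-\frac12)^2\pi^2$. Direct differentiation, together with the product expansions of $\cosh$ and $\sinh$, gives the following.

| Loss | $F'(z)$ | $s\varphi''(s)/\varphi'(s)$ |
|---|---|---|
| Power | $\frac p2z^{p/2-1}$ | $p-1$ |
| Pseudo-Huber | $\frac12(1+z)^{-1/2}$ | $(1+z)^{-1}$ |
| Log-cosh | $\sum_{j\ge1}(z+\alpha_j)^{-1}$ | $\prod_{j\ge1}\bigl(1+4z/(j\pi)^2\bigr)^{-1}$ |
| Cauchy | $(1+z)^{-1}$ | $(1-z)/(1+z)$ |

Sums and products preserve log-convexity. Hence in each row $F'$ is nonincreasing and log-convex, and the last entry is nonincreasing and convex. Finally, $s\varphi'(s)=2zF'(z)$ is nondecreasing and concave in each row. □

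**Example 12.** The upper bound of Theorem 10 is attained by an interpolating learner. In that form it fails both for powers above 2 and in positive curvature.

First let $p>2$, let the outcomes be $(\pm1,\beta)\in\mathbb R^2$, and let the experts predict on the horizontal axis. At the origin, (3.3) requires $c\ge pz^{p/2}/(z+p-2)$ with $z=1+\beta^2$. This is unbounded in $\beta$, although the diameter remains 2.

Next take the square loss on the unit sphere. Let the outcomes have latitude $\theta\in(0,\pi/2)$ and longitudes $\pm\epsilon$, and let the experts predict on a short arc of the equator around longitude 0. At longitude $\tau$ the two losses have the Taylor expansions $\theta^2+(\theta\cot\theta)(\tau\mp\epsilon)^2+O((\tau\mp\epsilon)^4)$. As $\epsilon\to0$, (3.3) at $\tau=0$ requires $c\ge(2+o(1))\epsilon^2\theta\cot\theta$, whereas $R^2/2=(2+o(1))\epsilon^2\cos^2\theta$. The ratio tends to $\theta/(\sin\theta\cos\theta)>1$. □

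## 6 The Enclosing Ball Algorithm

We now take the square loss $d(y,x)^2$ on a Hadamard space and withhold the set $Y$ from the learner. The learner receives only a reference point $y_0$, which is counted among the outcomes when their spread is measured. Without such a point, the regret at the first trial could not be bounded in terms of the spread.

The algorithm estimates the range by a ball around the earlier outcomes. In infinite dimension, every new outcome may fall outside this ball. We therefore choose a prediction whose extra loss is only quadratic in the distance from the outcome to the ball, so that the extra losses have a bounded sum.

**Algorithm 13. (The Enclosing Ball Algorithm)**

**Initialization:** Choose positive weights $w_{1,i}$ with sum 1.

**Prediction:** At trial $t$, let $o_t$ and $r_t$ be the center and radius of the smallest ball containing $y_0,\dots,y_{t-1}$. Put $c_t=2r_t^2$ and $\epsilon_t(y)=\max\{0,d(y,o_t)-r_t\}$. If $r_t=0$, predict $o_t$. Otherwise let $\Delta_t$ be given by (3.1) with $c=c_t$, $\eta=1/c_t$ and $v_i$ proportional to $w_{1,i}e^{-\mathrm{Loss}_i(t-1)/c_t}$. Choose $\hat y_t$ such that

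$$d(y,\hat y_t)^2\le\Delta_t(y)+48\,\epsilon_t(y)^2\quad\text{for all }y\in M.\tag{6.1}$$

Lemma 16 below shows that such a point exists. We make no claim about the time needed to find it, and we have not optimized the constant 48.

**Theorem 14.** *(a) Let $r$ be the radius of the smallest ball containing $y_0,\dots,y_\ell$. The Enclosing Ball Algorithm satisfies*

$$\mathrm{Reg}_i\le r^2\left(2\ln\frac1{w_{1,i}}+192\right).$$

*If these points have diameter at most $R$ and the initial weights are equal, its regret is at most $R^2(\ln N+96)$.*

*(b) Let $M$ be an infinite-dimensional Hilbert space and $y_0=0$. Let $R>0$, $N\ge2$ and $b<R^2\ln N$. Every learner, even one that knows $R$, has regret greater than $b$ on some sequence for which $y_0,\dots,y_\ell$ have diameter at most $R$.*

**Proof.** (a) We treat the changing learning rate as in [17]. Let

$$B_t(c)=-c\ln\sum_iw_{1,i}e^{-\mathrm{Loss}_i(t)/c},\qquad B_t(0)=\min_i\mathrm{Loss}_i(t).$$

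By the power mean inequality, $B_t(c)$ is nondecreasing in $c$. At every trial,

$$d(y_t,\hat y_t)^2\le B_t(c_t)-B_{t-1}(c_t)+48\,\epsilon_t(y_t)^2.$$

For $r_t>0$ this is (6.1). For $r_t=0$ it holds because the loss equals $\epsilon_t(y_t)^2$ and $B_t(0)\ge B_{t-1}(0)$. Since $c_t$ is nondecreasing and $B_0=0$, the differences of the $B$ terms sum to at most $B_\ell(c_\ell)\le\mathrm{Loss}_i(\ell)+2r^2\ln(1/w_{1,i})$.

Applying (H2) to $\max_{0\le j<t}d(y_j,\cdot)^2$ gives $r_{t+1}^2\ge r_t^2+d(o_t,o_{t+1})^2$. Hence

$$\epsilon_t(y_t)\le r_{t+1}-r_t+d(o_t,o_{t+1})\le2\sqrt{r_{t+1}^2-r_t^2},$$

and $\sum_t\epsilon_t(y_t)^2\le4r^2$. This proves the first bound.

For the second, apply (H2) to $\max_{0\le j\le\ell}d(y_j,\cdot)^2$ at a point $y_j$ at distance $r$ from the center. This gives Jung's inequality $R^2\ge2r^2$.

(b) Let $\mathbf e_1,\mathbf e_2,\dots$ be orthonormal. Consider the problem on the real line with outcomes $\pm R/\sqrt2$, and at trial $t$ present each real number $u$ to the learner as $u\mathbf e_t$. Replacing $\hat y_t$ by $\langle\hat y_t,\mathbf e_t\rangle$ gives a scalar learner with no greater loss. By Corollary 11 the scalar problem has optimal coefficient $R^2$, so some sequence forces regret greater than $b$. The outcomes $\pm(R/\sqrt2)\mathbf e_t$ of different trials are at distance $R$ from each other and $R/\sqrt2$ from $y_0$. □

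It remains to show that (6.1) can be satisfied. We first need an inequality for means. Write $\mathrm{KL}$ for the relative entropy.

**Lemma 15.** *Let $P$ and $Q$ be distributions with the same finite support. Let $a=\bar a+\xi$, where the function $\bar a$ takes values in an interval of length $2r$. Then*

$$(E_Qa-E_Pa)^2\le2r^2\,\mathrm{KL}(Q\|P)+24\,(E_Q\xi^2+E_P\xi^2).$$

**Proof.** Put

$$\kappa=2\,\mathrm{KL}(Q\|P),\quad V=\sum|Q-P|,\quad T=\sum\frac{(Q-P)^2}{Q+P},\quad S=E_Q\xi^2+E_P\xi^2.$$

We have $T\le V\le2$ and $T\le2\sum(\sqrt Q-\sqrt P)^2\le\kappa$. Kullback's refinement of Pinsker's inequality (see [18]) states that $\kappa\ge V^2+V^4/18$. Therefore

$$V^2\kappa=V^4+V^2(\kappa-V^2)\le22(\kappa-V^2).$$

By the Cauchy–Schwarz inequality, $|E_Qa-E_Pa|\le rV+\sqrt{TS}$. The square of the right side is at most

$$r^2V^2+2\sqrt{r^2(\kappa-V^2)\cdot22S}+2S\le r^2\kappa+24S.\qquad\square$$

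**Lemma 16.** *If $r_t>0$, there is a point $\hat y_t$ that satisfies (6.1).*

**Proof.** Omit the index $t$ and let $\beta(y)=\Delta(y)+48\epsilon(y)^2\ge0$. Condition (6.1) asks for a common point of closed balls, so by (H3) it suffices to treat a finite set $Y_0\subseteq M$. Let

$$\mu=\min_{x\in M}\max_{y\in Y_0}\bigl(d(y,x)^2-\beta(y)\bigr).$$

The minimum is attained by (H2), and we must show that $\mu\le0$.

Consider the vectors in $\mathbb R^{Y_0}$ that are coordinatewise at least $(d(y,x)^2-\beta(y))_{y\in Y_0}$ for some $x$. By (2.1) they form a convex set. It is disjoint from the open convex set of vectors with all coordinates below $\mu$. A separating hyperplane gives a distribution $P$ on $Y_0$ such that $E_P[d(y,x)^2-\beta(y)]\ge\mu$ for all $x$. Let $m$ minimize $E_P\,d(y,\cdot)^2$. It now suffices to prove

$$E_P\,d(y,m)^2\le E_P\Delta+48\,E_P\epsilon^2.\tag{6.2}$$

Define $q_i(y)=v_ie^{(\Delta(y)-d(y,x_i)^2)/c}$, so that $\sum_iq_i(y)=1$. Let $\pi_i=E_Pq_i$ and $Q_i=Pq_i/\pi_i$. Then $\sum_i\pi_iQ_i=P$. Averaging the identity $\Delta(y)=d(y,x_i)^2+c\ln(q_i(y)/v_i)$ with weights $P(y)q_i(y)$ gives

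$$E_P\Delta=\sum_i\pi_i\Bigl(E_{Q_i}d(y,x_i)^2+c\,\mathrm{KL}(Q_i\|P)\Bigr)+c\,\mathrm{KL}(\pi\|\mathbf v).\tag{6.3}$$

We claim that for each $i$,

$$E_{Q_i}\bigl[d(y,m)^2-d(y,x_i)^2\bigr]\le c\,\mathrm{KL}(Q_i\|P)+24\,(E_{Q_i}\epsilon^2+E_P\epsilon^2).\tag{6.4}$$

This is clear if $x_i=m$. Otherwise let $\delta=d(m,x_i)$ and let $a$ be the coordinate along $[m,x_i]$, so that $d(y,m)^2-d(y,x_i)^2=2\delta a(y)-\delta^2$. By (H2) the mean of this expression under $P$ is at most $-\delta^2$, that is, $E_Pa\le0$. The left side of (6.4) is therefore at most

$$2\delta(E_{Q_i}a-E_Pa)-\delta^2\le(E_{Q_i}a-E_Pa)^2.$$

Since $a$ is 1-Lipschitz, $|a(y)-a(o)|\le r+\epsilon(y)$. Clipping $a$ to $[a(o)-r,a(o)+r]$ thus writes it as $\bar a+\xi$ with $|\xi|\le\epsilon$. As $c=2r^2$, Lemma 15 gives (6.4).

Finally, multiply (6.4) by $\pi_i$ and sum over $i$. Together with (6.3) and $\mathrm{KL}(\pi\|\mathbf v)\ge0$, this gives (6.2). □
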